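# UNIFORM PREDICTION IN FUNCTIONAL SINGLE INDEX MODELS WITH BOUNDED INDEPENDENT SCORES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Functional single index models admit polynomial rates for the mean squared prediction error. We study the largest prediction error over all curves in the support of the predictor. The standardized principal component scores are i.i.d., bounded, symmetric and unimodal, with at least polynomial mass near their endpoints. The errors are normal, and the link is bounded away from being constant. The eigenvalues are of order $j^{-\alpha_0}$ and the slope coefficients are $O(j^{-\alpha_1})$, where $\alpha_0>1$ and $\alpha_1>\alpha_0/2+1$. Put $\gamma=\alpha_0/2+\alpha_1$. For links with $s\ge2$ bounded derivatives, the minimax risk is of order $(\log n)^{-s(\gamma-1)}$. We find its exact constant, which Taylor extrapolation attains. For links of Gevrey order $\nu$, a polynomial rate is possible if and only if $\nu\le\gamma$. When $\nu<\gamma$, the rate is that of the functional linear model. When $\nu>\gamma$, we determine the logarithm of the risk up to a factor $1+o(1)$.

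**Key words and phrases:** Exact minimax constant, extrapolation, functional principal component analysis, Gevrey class, small deviations, uniform convergence.

## 1. Introduction

Regression of a scalar on a random curve is a central problem of functional data analysis. The functional linear model can be estimated at polynomial rates (Cai and Hall (2006); Hall and Horowitz (2007)). Fully nonparametric models generally cannot, because small balls in a function space carry too little probability (Mas (2012)).

Single index models are the usual compromise. Chen, Hall and Müller (2011) obtained a polynomial prediction rate with an unknown link. Huang and Wang (2022) showed that a root of their estimating equations recovers the slope and the index at the rates of the linear model. Related optimality results appear in Tang et al. (2021), Chen et al. (2023), and Balasubramanian, Müller and Sriperumbudur (2025).

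Huang and Wang (2022) also bound the prediction error uniformly over a set of new curves. They allow the index density to approach zero, and bounded predictors with independent scores are one of their examples. Their bound, however, covers only curves at which that density exceeds a polynomially small threshold. Where data are lacking, they suggest extending the link linearly, and they note that they have no guarantee for this step. This raises the question of how well one can predict at *every* curve that the predictor can produce, and whether the single index model still matches the linear model under this loss.

We answer the question for bounded i.i.d. scores, under conditions (A1)–(A4) of Section 3. The slope and the covariance operator are unknown. Let $j^{-\gamma}$ be the largest permitted order of the contribution of the $j$th score to the index. The minimax uniform risks are as follows.

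| Link | Minimax uniform risk |
|---|---|
| $s\ge 2$ bounded derivatives | $\{c+o(1)\}(\log n)^{-s(\gamma-1)}$, with $c$ explicit |
| Gevrey order $\nu>\gamma$ | $\exp[-\{c+o(1)\}(\log n)^{(\gamma-1)/(\nu-1)}]$, with $c$ explicit |
| Gevrey order $\nu=\gamma$ | between two negative powers of $n$ |
| Gevrey order $\nu<\gamma$, or the identity | of order $n^{-(\gamma-1)/(2\gamma)}$ |

Thus no finite number of derivatives removes the curse of dimensionality under this loss. For twice differentiable links, linear extrapolation of a suitable fit is asymptotically minimax, including the constant. The smoothness needed to recover a polynomial rate is set by the predictor and the slope.

The closest earlier results concern an observed scalar covariate. Gaïffas (2005) and Antoniadis, Pensky and Sapatinas (2014) obtained logarithmic rates for finitely smooth functions when the design density has an exponentially flat zero. Combined with known small deviation asymptotics (Aurzada (2007)), their results suggest the order in the first row. Taylor extrapolation is studied by Pfister and Bühlmann (2024), polynomial extrapolation of analytic functions by Demanet and Townsend (2019), and the relation between exact sup-norm constants and optimal recovery by Donoho (1994). To our knowledge, the exact constants above and the threshold $\nu=\gamma$ are new even when the slope is known.

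The proofs compare the speed at which the index density vanishes at its endpoints with the speed at which a smooth function can leave zero. The second is a classical subject (Bang (1953); Matsaev and Sodin (2003)), and we prove the noisy version that we need. We must also estimate the slope without Gaussian predictors or a monotone link. For this we establish an identifiability inequality for independent scores.

Section 2 describes the model and the estimators, and Section 3 states the results. All proofs are in the Supplementary Material that follows. The estimators search finite nets and serve to establish attainability. We make no claim of computational efficiency and report no numerical study.

## 2. Methodology

### 2.1. Model and uniform risk

We observe i.i.d. pairs $(X_i,Y_i)$ satisfying

$$Y_i=m(X_i)+e_i,\qquad m(x)=\eta(\langle x,\beta\rangle),\qquad i=1,\dots,n. \tag{2.1}$$

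Here $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of $L^2(\mathcal I)$ for a compact interval $\mathcal I$, and $\|\beta\|=1$. The predictor is centered. Its covariance operator $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and an orthonormal eigenbasis $\{\phi_j\}$, so that

$$X=\sum_{j\ge1}\lambda_j^{1/2}\xi_j\phi_j,\qquad \beta=\sum_{j\ge1}b_j\phi_j .$$

The standardized scores $\xi_j$ are independent with support $[-w,w]$. The support of $X$ is therefore

$$\mathcal X=\Big\{\sum_{j}\lambda_j^{1/2}z_j\phi_j:\ |z_j|\le w\Big\}.$$

The index $U=\langle X,\beta\rangle$ has support $[-A,A]$, where $A=w\sum_j\lambda_j^{1/2}|b_j|$. We write $\|d\|_\Sigma^2=\langle d,\Sigma d\rangle$, and $\|\cdot\|_P$ for the root mean square over an independent copy of $X$.

For a class $\mathcal L$ of links, the minimax uniform risk is

$$\mathcal R_n(\mathcal L)=\inf_{\hat m}\ \sup_{\Sigma,\beta,\ \eta\in\mathcal L}\ \mathrm E\sup_{x\in\mathcal X}|\hat m(x)-m(x)|, \tag{2.2}$$

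where the parameters are subject to the conditions of Section 3. We write $\mathcal R_n^0(\mathcal L)$ for the same quantity when the estimator is given $(\Sigma,\beta)$. Clearly $\mathcal R_n^0\le\mathcal R_n$.

### 2.2. Classes of link functions

Fix $L\ge2$. For an integer $s\ge2$, and for $\nu\ge1$ and $R>0$, define classes of functions on $\mathbb R$ by

$$\mathcal H_s=\{\eta:\ |\eta(0)|\le L,\ \|\eta^{(k)}\|_\infty\le L\text{ for }1\le k\le s\},$$

$$\mathcal G_{\nu,R}=\{\eta:\ |\eta(0)|\le L,\ \|\eta^{(k)}\|_\infty\le LR^{k-1}(k!)^\nu\text{ for all }k\ge1\}.$$

In $\mathcal H_s$, the bound for $k=s$ means that $\eta^{(s-1)}$ is $L$-Lipschitz. The class $\mathcal G_{\nu,R}$ is a Gevrey ball of order $\nu$. Its members are analytic when $\nu=1$.

Let $D$ be a known bound for $\|x\|$ on $\mathcal X$. Let $\mathcal N(\delta)\subset\mathcal L$ be a smallest $\delta$-net of $\mathcal L$ in the supremum norm on $[-D-1,D+1]$.

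### 2.3. Algorithm

Form three disjoint subsamples of size $\lfloor n/3\rfloor$. With $\gamma$ defined after condition (A4), set

$$p=\lceil n^{1/(2\gamma)}\rceil,\qquad h=n^{-1/\log\log n},\qquad \delta=\begin{cases}n^{-1/3},&\mathcal L=\mathcal H_s,\\ (p/n)^{1/2},&\mathcal L=\mathcal G_{\nu,R}.\end{cases}$$

**Step 1.** Let $\hat\Sigma$ be the average of $X_i\otimes X_i$ over the first subsample, and let $S$ be the span of its $p$ leading eigenfunctions. Let $\mathcal B$ be a maximal $\delta$-separated subset of $\{b\in S:\|b\|=1\}$ for $\|\cdot\|_{\hat\Sigma}$.

**Step 2.** On the second subsample, minimize $\sum_i\{Y_i-g(\langle X_i,b\rangle)\}^2$ over $(g,b)\in\mathcal N(\delta)\times\mathcal B$. Denote the minimizer by $(\tilde\eta,\hat\beta)$, and put $\tilde m(x)=\tilde\eta(\langle x,\hat\beta\rangle)$.

**Step 3.** Sort the values $\langle X_i,\hat\beta\rangle$ of the third subsample into the bins $[jh,(j+1)h)$, $j\in\mathbb Z$. Call a bin full if it holds at least $h^{-3}$ values. Let $u_-$ and $u_+$ be the ends of the maximal run of consecutive full bins containing zero. Choose $\bar\eta\in\mathcal N(h)$ to minimize the largest absolute difference, over these bins, between its value at the midpoint and the mean response in the bin.

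**Step 4.** For $\mathcal G_{\nu,R}$, let $\hat\eta=\bar\eta$. For $\mathcal H_s$, let $\hat\eta=\bar\eta$ on $[u_-,u_+]$, and continue it beyond each end by its Taylor polynomial of degree $s-1$ at that end. Put $\hat m(x)=\hat\eta(\langle x,\hat\beta\rangle)$. If the bin containing zero is not full, put $\hat m=0$.

Since $h^{-3}=n^{o(1)}$, Step 3 follows the data almost to their extremes. This is what yields the exact constants. For $\mathcal H_2$, Step 4 is linear extrapolation.

## 3. Theoretical Properties

We impose the following conditions, in which the law of the scores and all constants are fixed.

**(A1)** The $\xi_j$ are i.i.d. with variance one. Their density $f_\xi$ is even, is nonincreasing on $(0,\infty)$, and has support $[-w,w]$. For some $c_0$, $\mathrm P(\xi_1>w-t)\ge t^{c_0}$ for all small $t>0$.

**(A2)** $C_0^{-1}j^{-\alpha_0}\le\lambda_j\le C_0j^{-\alpha_0}$ and $|b_j|\le C_1j^{-\alpha_1}$, where $C_0,C_1\ge1$, $\alpha_0>1$ and $\alpha_1>\alpha_0/2+1$.

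**(A3)** $\mathrm E\,\eta'(U)^2\ge L^{-2}$.

**(A4)** The errors are $N(0,\sigma^2)$ with $\sigma>0$, and are independent of the predictors.

Put $\gamma=\alpha_0/2+\alpha_1$, so that $\gamma>\alpha_0+1>2$. Condition (A1) covers uniform, triangular and symmetrically truncated normal scores. Condition (A2) has the decay exponents of Huang and Wang (2022), but needs no spacing of the eigenvalues. Condition (A3) excludes nearly constant links, and allows even and oscillating ones. Below, $c$ and $C$ denote positive constants that depend only on these conditions and on the link class.

Define

$$\psi(t)=-\log\mathrm E\,e^{-t(w-\xi_1)},\qquad I=\int_0^\infty\psi(y^{-\gamma})\,dy,$$

$$\kappa=C_0^{1/2}C_1(\gamma-1)^{\gamma-1}(I/\gamma)^\gamma,\qquad \omega_n=\kappa(\log n)^{1-\gamma}. \tag{3.1}$$

The first lemma describes the index near its endpoints.

**Lemma 1.** *Assume* (A1) *and* (A2). *There is a function $Q$, not depending on $(\Sigma,\beta)$, with $Q(r)\sim(\kappa/r)^{1/(\gamma-1)}$ as $r\downarrow0$, such that the density of $U$ satisfies*

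$$f_U(u)\ge e^{-Q(r)}\quad\text{for } |u|\le A-r,\ \ 0<r\le\min(1,A/2).$$

*For some pair $(\Sigma^*,\beta^*)$ satisfying* (A2), *we have $-\log\mathrm P(U\ge A-r)\sim Q(r)$.*

At $(\Sigma^*,\beta^*)$, the sample therefore leaves an empty interval of length about $\omega_n$ at each end of the support. By contrast, the next lemma shows that the index is estimated at a polynomial rate on all of $\mathcal X$.

**Lemma 2.** *Assume* (A1)–(A4), *and let $\mathcal L$ be $\mathcal H_s$ or $\mathcal G_{\nu,R}$. There are an event $\mathcal E$ and variables $a$ and $Z$, determined by the first two subsamples, such that $\mathrm P(\mathcal E^c)\le Cn^{-1/2}$, $\mathrm E(Z^21_{\mathcal E})\le C\delta^2$ and, on $\mathcal E$,*

$$\|\tilde\eta(aU)-\eta(U)\|_P\le Z,\qquad \sup_{x\in\mathcal X}|\langle x,\hat\beta-a\beta\rangle|\le p^{1/2}Z,\qquad \big||a|-1\big|\le p^{\alpha_0/2}Z .$$

*Moreover, $|a|\le C_2$ for a constant $C_2\ge1$ that depends only on* (A2).

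Our first theorem gives the exact risk under finite smoothness.

**Theorem 1.** *Under* (A1)–(A4), *for every integer $s\ge2$,*

$$\mathcal R_n(\mathcal H_s)\sim\mathcal R_n^0(\mathcal H_s)\sim\frac{L\kappa^s}{s!}(\log n)^{-s(\gamma-1)}, \tag{3.2}$$

*and $\hat m$ attains this risk. If the supremum over $\mathcal X$ in* (2.2) *is replaced by the maximum over $\lceil n^\rho\rceil$ independent new curves, with $\rho>1$, then the minimax risk is still at least $(1-\rho^{1-\gamma})^s+o(1)$ times* (3.2).

The noise level does not enter (3.2), and knowing the slope does not help. The second assertion shows that the logarithmic rate already appears among $n^{1+\varepsilon}$ randomly drawn curves.

We now turn to infinitely smooth links. Put $\Delta_n=n^{-(\gamma-1)/(2\gamma)}$.

**Theorem 2.** *Assume* (A1)–(A4), *and let $\nu\ge1$ and $R>0$. There are positive constants $R_0,c_1,c_2$, not depending on $R$, such that the following hold.*

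*(i) If $\nu<\gamma$, or if $\nu=\gamma$ and $R\le R_0$, then $\mathcal R_n(\mathcal G_{\nu,R})\asymp\Delta_n$. This is also the minimax rate when the link is known to be the identity.*

*(ii) If $\nu=\gamma$ and $R>R_0$, then for large $n$,*

$$n^{-c_2R^{-1/(\gamma-1)}}\le\mathcal R_n(\mathcal G_{\nu,R})\le n^{-c_1R^{-1/(\gamma-1)}}.$$

*(iii) If $\nu>\gamma$, then*

$$-\log\mathcal R_n(\mathcal G_{\nu,R})\sim(\nu-1)\Big\{R\kappa\cos^\nu\frac{\pi}{2\nu}\Big\}^{-1/(\nu-1)}(\log n)^{(\gamma-1)/(\nu-1)}.$$

*The upper bounds hold for $\tilde m$ in (i) and (ii), and for $\hat m$ in (iii).*

The threshold has a simple interpretation. With uniform scores, the index density at $(\Sigma^*,\beta^*)$ is an infinite convolution of uniform densities with widths of order $j^{-\gamma}$. This is the classical construction of a compactly supported function of Gevrey order $\gamma$ (Hörmander (1983, Section 1.3)). A polynomial rate requires a link that is at least this smooth.

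In the critical case, the rate of the linear model holds for small $R$ and fails for large $R$. Part (ii) gives the order of the exponent as a function of $R$. We do not determine its exact value.

In part (i), the risk is dominated by the error in the slope. The last theorem isolates the cost of the link.

**Theorem 3.** *Under* (A1)–(A4), *if $1\le\nu<\gamma$ and $R>0$, then*

$$\log\{n^{1/2}\mathcal R_n^0(\mathcal G_{\nu,R})\}\asymp(\log n)^{(\nu+1)/(\gamma+1)}.$$

Even with an analytic link and a known slope, the uniform risk thus exceeds $n^{-1/2}$ by more than any power of $\log n$.

## Supplementary Material

By (A2), there is a fixed $J$ such that $\sum_{j>J}C_1^2j^{-2\alpha_1}\le1/2$. Since $\|\beta\|=1$, it follows that $c\le\|\beta\|_\Sigma\le A\le D$. All upper bounds below are uniform in the parameters.

### S1. Proof of Lemma 1

We use de Bruijn's Tauberian theorem (Bingham, Goldie and Teugels (1987, Theorem 4.12.9)). If $W\ge0$ and $-\log\mathrm Ee^{-tW}\sim Kt^{1/\rho}$ as $t\to\infty$, with $K>0$ and $\rho>1$, then

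$$-\log\mathrm P(W\le r)\sim(\rho-1)(K/\rho)^{\rho/(\rho-1)}r^{-1/(\rho-1)},\qquad r\downarrow0. \tag{S.1}$$

The function $\psi$ is increasing. Jensen's inequality gives $\psi(t)\le wt$, and (A1) gives $\psi(t)=O(\log t)$ as $t\to\infty$. Hence $0<I<\infty$. Put $B=C_0^{1/2}C_1$ and $W=\sum_jBj^{-\gamma}(w-\xi_j)$. Comparing the sum with an integral,

$$-\log\mathrm Ee^{-tW}=\sum_j\psi(tBj^{-\gamma})\sim I(Bt)^{1/\gamma}.$$

By (S.1), $Q(r)=-\log\mathrm P(W\le r)$ has the stated asymptotics.

By symmetry, $A-U$ has the law of $\sum_j\lambda_j^{1/2}|b_j|(w-\xi_j)$, which is at most $W$. Symmetric unimodality is preserved by convolutions and weak limits, so $f_U$ is even and nonincreasing on $(0,\infty)$. Therefore $rf_U(A-r)\ge\mathrm P(U\ge A-r)\ge e^{-Q(r)}$, which proves the first assertion.

For the second, take $\lambda_j=C_0j^{-\alpha_0}$. Let $b_j=C_1j^{-\alpha_1}$ for $j>J$, let $b_j=0$ for $2\le j\le J$, and choose $b_1\in(0,1]$ so that $\|\beta\|=1$. Only finitely many weights differ from those of $W$. The logarithm of the Laplace transform thus changes by $O(\log t)$, and (S.1) applies again. ∎

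### S2. Proof of Lemma 2

Let $\Pi$ be the orthogonal projection onto $S^\perp$, and put $\tau=p^{-\alpha_0/2}\|\Pi\beta\|+\|\Pi\beta\|^2$. The comparison of norms in the next lemma is standard; see Hucker and Wahl (2022).

**Lemma S1.** *There is an event $\mathcal E$, determined by the first subsample, with $\mathrm P(\mathcal E^c)\le Cn^{-1/2}$ and $\mathrm E(\tau^21_{\mathcal E})\le Cp/n$, on which*

$$\|d\|_{\hat\Sigma}\asymp\|d\|_\Sigma\ge cp^{-\alpha_0/2}\|d\|\ \ (d\in S),\qquad \|d\|_\Sigma\le Cp^{-\alpha_0/2}\|d\|\ \ (d\perp S). \tag{S.2}$$

*Proof.* Put $T=(\Sigma+\lambda_p)^{-1/2}$ and $\mathcal E=\{\|T(\hat\Sigma-\Sigma)T\|_{\rm HS}\le1/4\}$. We have $\|TX\|^2\le w^2\sum_j\lambda_j/(\lambda_j+\lambda_p)\le Cp$. Chebyshev's inequality gives $\mathrm P(\mathcal E^c)\le Cp^2/n\le Cn^{-1/2}$. On $\mathcal E$,

$$\big|\|d\|^2_{\hat\Sigma}-\|d\|^2_\Sigma\big|\le\tfrac14(\|d\|_\Sigma^2+\lambda_p\|d\|^2)\quad\text{for all }d.$$

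The min–max principle then gives $\hat\lambda_p\ge\lambda_p/2$ and $\hat\lambda_{p+1}\le3\lambda_p/2$ for the eigenvalues of $\hat\Sigma$. These inequalities imply (S.2), and also $\|\Pi T^{-1}\|_{\rm op}^2\le C\lambda_p$.

Suppose $\lambda_j\ge3\lambda_p$. The identity $(\hat\Sigma-\lambda_j)\Pi\phi_j=\Pi(\hat\Sigma-\Sigma)\phi_j$ gives

$$\|\Pi\phi_j\|\le C\lambda_j^{-1}\lambda_p^{1/2}\|T(\hat\Sigma-\Sigma)\phi_j\|\quad\text{on }\mathcal E.$$

The last norm has second moment at most $Cp\lambda_j/n$. Let $\beta'$ be the part of $\beta$ carried by these indices $j$. Since $\sum_j|b_j|\lambda_j^{-1/2}\le C$, Minkowski's inequality gives $\mathrm E(\|\Pi\beta'\|^21_{\mathcal E})\le Cp/n$.

The remaining indices satisfy $j\ge cp$, so $\|\beta-\beta'\|^2\le Cp^{1-2\alpha_1}$. Using $\|\Pi\beta'\|\le1$ and $1-2\alpha_1<1/2-\gamma$, we get $\tau\le C(\|\Pi\beta'\|+p^{1/2-\gamma})$. Finally, $p^{1-2\gamma}\le p/n$. ∎

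The next inequality plays the role of condition (A8) of Huang and Wang (2022).

**Lemma S2.** *If $g\in\mathcal L$ and $\|b\|=1$, then*

$$\min_a\|b-a\beta\|_\Sigma\le C\|g(\langle X,b\rangle)-\eta(U)\|_P .$$

*The minimizer satisfies $|a|\le\|b\|_\Sigma/\|\beta\|_\Sigma\le C_2$.*

*Proof.* The second assertion is the Cauchy–Schwarz inequality. For the first, put $\theta_j=\lambda_j^{1/2}\langle\beta,\phi_j\rangle$ and $\vartheta_j=\lambda_j^{1/2}\langle b,\phi_j\rangle/\|b\|_\Sigma$. Write $\theta=t_0\vartheta+tv$, where $v$ is a unit vector of $\ell^2$ orthogonal to $\vartheta$, and $0\le t\le C$. The minimum equals $t\|b\|_\Sigma/\|\beta\|_\Sigma$, so it suffices to bound $t$. We may assume $t>0$. Then $\theta,\vartheta,v\in\ell^1$, and the sums below converge absolutely.

We use the Stein kernel (Stein (1986))

$$V_j=\frac1{f_\xi(\xi_j)}\int_{|\xi_j|}^wyf_\xi(y)\,dy .$$

By (A1), $0<V_j\le w^2/2$ almost surely. Integration by parts gives $\mathrm E(V_j\partial_jH)=\mathrm E(\xi_jH)$ for bounded $H$ that are uniformly Lipschitz in $\xi_j$, where $\partial_j=\partial/\partial\xi_j$.

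Take $F=\eta(U)-g(\langle X,b\rangle)$ and $H=F\eta'(U)$. Put $c_{jl}=v_j\vartheta_l-v_l\vartheta_j$, so that $\sum_{j<l}c_{jl}^2=1$. The operator $\vartheta_l\partial_j-\vartheta_j\partial_l$ annihilates $\langle X,b\rangle$ and sends $U$ to $tc_{jl}$. Hence, for $j<l$,

$$tc_{jl}\,\mathrm E[V_jV_l\{\eta'(U)^2+F\eta''(U)\}]=\mathrm E[H(\vartheta_lV_l\xi_j-\vartheta_jV_j\xi_l)].$$

Multiply by $c_{jl}$ and sum. With $\Omega=\sum_{j<l}c_{jl}^2V_jV_l\le w^4/4$, we obtain

$$t\,\mathrm E[\Omega\{\eta'(U)^2+F\eta''(U)\}]=\mathrm E\Big[H\Big\{\sum_jv_j\xi_j\sum_l\vartheta_l^2V_l-\sum_j\vartheta_j\xi_j\sum_lv_l\vartheta_lV_l\Big\}\Big].$$

Both sums over $l$ are bounded by $w^2/2$, and both sums over $j$ have variance one. It follows that $t\,\mathrm E\{\Omega\eta'(U)^2\}\le C\|F\|_P$.

By (A3) and $|\eta'|\le L$, the event $\{\eta'(U)^2\ge L^{-2}/2\}$ has probability at least $L^{-4}/2$. Choose $c'>0$ with $\mathrm P(V_1V_2<c')\le L^{-4}/4$. Then $\mathrm E\{V_jV_l\eta'(U)^2\}\ge c'L^{-6}/8$ for all $j<l$. The same bound holds with $\Omega$ in place of $V_jV_l$, and the lemma follows. ∎

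*Proof of Lemma 2.* For $\mathcal H_s$, the entropy bound for Lipschitz functions gives $\log|\mathcal N(\delta)|\le C/\delta$. For $\mathcal G_{\nu,R}$, take $k\asymp\log(1/\delta)$, use Taylor polynomials of degree $k-1$ on intervals of length $ck^{1-\nu}$, and round their rescaled coefficients to accuracy $c\delta/k$. This gives

$$\log|\mathcal N(\delta)|\le C\{\log(1/\delta)\}^{\nu+1}. \tag{S.3}$$

In both cases, $\log|\mathcal N(\delta)|+p+\log(1/\delta)\le Cn\delta^2$.

We use a local counting argument in the manner of Birgé (1983). Condition on the first subsample, and assume that $\mathcal E$ holds. Call the functions $g(\langle\cdot,b\rangle)$ in Step 2 candidates. Some unit vector of $S$ is within $\|\Pi\beta\|^2$ of $\beta-\Pi\beta$. By (S.2), some candidate $m_*$ therefore satisfies $\|m_*-m\|_P\le C(\delta+\tau)$.

Let $m_1$ be a candidate with $r=\|m_1-m\|_P\ge2\|m_*-m\|_P$. The variable $W=\{Y-m_1(X)\}^2-\{Y-m_*(X)\}^2$ has mean at least $3r^2/4$. Since the candidates are uniformly bounded on $\mathcal X$, we have $\mathrm E|W|^k\le k!C^kr^2$ for $k\ge2$. By Bernstein's inequality, $m_1$ is selected with probability at most $e^{-cnr^2}$.

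If $r\le t\delta$ with $t\ge1$, Lemma S2 places the slope of $m_1$ in one of $C/\delta$ balls of $\|\cdot\|_\Sigma$-radius $Ct\delta$. By (S.2) and a volume comparison, each ball contains at most $(Ct)^p$ points of $\mathcal B$. The number of such candidates is thus at most $\exp\{Cn\delta^2\log(2t)\}$. Summing over dyadic ranges of $r$ gives, for a large constant $t_1$,

$$\mathrm P\{\|\tilde m-m\|_P>\max(2\|m_*-m\|_P,\ t_1\delta)\}\le Ce^{-n\delta^2}\le C\delta^2 .$$

By Lemma S1, $\mathrm E(\|\tilde m-m\|_P^21_{\mathcal E})\le C\delta^2$.

Let $a$ be the minimizer in Lemma S2 for $b=\hat\beta$, and put $d=\hat\beta-a\beta$. Then $\|d\|_\Sigma\le C\|\tilde m-m\|_P$. Since $d+a\Pi\beta\in S$, (S.2) gives $\|d\|\le Cp^{\alpha_0/2}(\|d\|_\Sigma+\tau)$. Splitting the following sum at $j=p$,

$$\sup_{x\in\mathcal X}|\langle x,d\rangle|=w\sum_j\lambda_j^{1/2}|\langle d,\phi_j\rangle|\le wp^{1/2}\|d\|_\Sigma+Cp^{(1-\alpha_0)/2}\|d\|.$$

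Also $||a|-1|\le\|d\|$ and $\|\tilde\eta(aU)-\eta(U)\|_P\le\|\tilde m-m\|_P+L\|d\|_\Sigma$. The lemma holds with $Z=C(\|\tilde m-m\|_P+\tau)$. ∎

### S3. Extrapolation lemmas

In the next two lemmas, $f$ is a function on $\mathbb R$ satisfying

$$\|f^{(j)}\|_\infty\le MR^j(j!)^\nu,\qquad j\ge1. \tag{S.4}$$

**Lemma S3.** *Let $k\ge1$ be an integer, let $0<\ell\le(3Rk^{\nu-1})^{-1}$, and put $\zeta=(\ell^{-1}\int_{-\ell}^0f^2)^{1/2}+Me^{-k}$. Then*

$$|f(y)|\le2k\zeta\exp\{2k(y_+/\ell)^{1/2}\}\ \ (|y|\le\ell),\qquad |f^{(j)}(0)|\le k\zeta(2k^2/\ell)^j\ \ (0\le j<k).$$

*Proof.* Let $P$ be the Taylor polynomial of $f$ at zero of degree $k-1$. On $[-\ell,\ell]$, we have $|f-P|\le M(R\ell k^{\nu-1})^k\le Me^{-k}$. The root mean square of $P$ on $[-\ell,0]$ is therefore at most $\zeta$. Expanding in Legendre polynomials gives $|P|\le k\zeta$ on that interval.

For $y>0$, the extremal property of the Chebyshev polynomial $T_{k-1}$ gives

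$$|P(y)|\le k\zeta\,T_{k-1}(1+2y/\ell)\le k\zeta\exp\{2k(y/\ell)^{1/2}\}.$$

The derivative bounds follow by iterating Markov's inequality $\sup|P'|\le(2k^2/\ell)\sup|P|$ on $[-\ell,0]$. ∎

Apply Lemma S3 to the subintervals of $[-A+r,A-r]$ of length $\ell$, reflecting at the left end, and use Lemma 1. If in addition $\ell\le A$ and $0<r\le\min(\ell,1,A/2)$, we obtain

$$\sup_{|u|\le A}|f(u)|\le2k\big\{\ell^{-1/2}e^{Q(r)/2}\|f(U)\|_P+Me^{-k}\big\}\exp\{2k(r/\ell)^{1/2}\}. \tag{S.5}$$

The constant in Theorem 2(iii) needs a sharper bound. For $\nu>1$, put

$$c_\nu=\cos\frac{\pi}{2\nu},\qquad \Lambda(r)=(\nu-1)(Rrc_\nu^\nu)^{-1/(\nu-1)}.$$

**Lemma S4.** *Fix $M$, $R$ and $\nu>1$. Let $r\to0$, and let $K$ be an integer with $Kr^{1/(\nu-1)}\to\infty$. Uniformly over $f$ satisfying* (S.4) *and $\max_{0\le j\le K+1}|f^{(j)}(0)|\le e^{-\nu K}$,*

$$\sup_{0\le y\le r}|f(y)|\le\exp[-\{1+o(1)\}\Lambda(r)].$$

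*Proof.* The function $G(z)=\int_0^\infty f''(y)e^{-zy}dy$ is bounded and analytic on $\operatorname{Re}z\ge1$. Integrating by parts $k\le K$ times gives

$$|G(1+it)|\le Ke^{-\nu K}+MR^{k+2}\{(k+2)!\}^\nu|t|^{-k}.$$

Let $k$ be the integer part of $\min\{(|t|/R)^{1/\nu},K\}$. By Stirling's formula, for each $\varepsilon\in(0,1)$,

$$\log|G(1+it)|\le C_\varepsilon-(1-\varepsilon)\nu\min\{(|t|/R)^{1/\nu},K\}.$$

The logarithm of the modulus of a bounded analytic function is at most the Poisson integral of its boundary values. Let $W$ be standard Cauchy. For $v>0$, the variable $|t+vW|$ is stochastically larger than $v|W|$. Hence, for every real $t$,

$$\log|G(1+v+it)|\le C_\varepsilon-(1-\varepsilon)\nu\,\mathrm E\min\{(v|W|/R)^{1/\nu},K\}.$$

Choose $v=R(Rrc_\nu)^{-\nu/(\nu-1)}$, so that $vr=(v/R)^{1/\nu}/c_\nu=\Lambda(r)/(\nu-1)$. We have $\mathrm E|W|^{1/\nu}=1/c_\nu$ and $K/v^{1/\nu}\to\infty$. The last expectation is therefore $\{1+o(1)\}\Lambda(r)/(\nu-1)$.

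Laplace inversion gives

$$f(y)-f(0)-yf'(0)=\frac1{2\pi i}\int_{\operatorname{Re}z=1+v}e^{zy}\frac{G(z)}{z^2}\,dz .$$

For $0\le y\le r$, the right side has modulus at most

$$C_\varepsilon\exp\Big[\frac{\Lambda(r)}{\nu-1}\{1-(1-\varepsilon)\nu+o(1)\}\Big].$$

Also $|f(0)|+r|f'(0)|=o(e^{-\Lambda(r)})$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

The next lemma describes the outcome of Step 3. Replacing $(\beta,\eta)$ by $(-\beta,\eta(-\,\cdot))$ changes neither $m$ nor the conditions. Given the first two subsamples, we may therefore assume $a\ge0$ in Lemma 2.

**Lemma S5.** *For each $\varepsilon>0$, the following hold with probability $1-O(n^{-1/15})$.*

*(a) $|\langle x,\hat\beta-\beta\rangle|\le h/4$ for all $x\in\mathcal X$.*

*(b) $u_+-u_-\ge A$, and every $\langle x,\hat\beta\rangle$ with $x\in\mathcal X$ is within $(1+\varepsilon)\omega_n$ of $[u_-,u_+]$.*

*(c) $|\bar\eta-\eta|\le Ch$ on $[u_-,u_+]$.*

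*Proof.* Since $\delta\le Cn^{-1/3}$, the event $\mathcal E\cap\{Z\le n^{-3/10}\}$ has probability $1-O(n^{-1/15})$. We have $p^{1/2}\le p^{\alpha_0/2}\le Cn^{1/4}$. On this event, Lemma 2 thus bounds the left side of (a) by $Cn^{-1/20}=o(h)$.

Condition on the first two subsamples, and put $r=(1+\varepsilon/2)\omega_n$. There is $\rho<1$ such that $Q(r)\le\rho\log n$ for large $n$. Consider a bin contained in $[-A+r,A-r]$. By (a), it receives every observation whose true index lies in its middle half. By Lemma 1, its expected count is at least $chn^{1-\rho}$. Since $h^{-3}=n^{o(1)}$, Chernoff's bound shows that all these bins are full with probability $1-O(n^{-1})$. As $h=o(\omega_n)$, this proves (b).

Given the predictors, the mean error in a full bin exceeds $h$ in absolute value with probability at most $2\exp\{-1/(2\sigma^2h)\}=o(n^{-2})$. So, with probability $1-O(n^{-1})$, the mean response in every full bin is within $Ch$ of $\eta$ at the midpoint. The definition of $\bar\eta$ and the Lipschitz bounds give (c). ∎

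For the lower bounds, fix $(\Sigma^*,\beta^*)$ and consider two admissible links $\eta_\pm(u)=u\pm f(u)$. Let $m_\pm$ be the regression functions, and let TV be the total variation distance between the two laws of the sample. By the triangle inequality, any estimator $\check m$ satisfies

$$\frac12\sum_\pm\mathrm E_\pm|\check m(x)-m_\pm(x)|\ge|f(\langle x,\beta^*\rangle)|(1-\mathrm{TV}),\qquad x\in\mathcal X. \tag{S.6}$$

Suppose that $f$ vanishes on $(-\infty,A-r]$, where $r=(1-\varepsilon)\omega_n$ and $0<\varepsilon<1$. Then Lemma 1 gives

$$\mathrm{TV}\le n\mathrm P(U>A-r)\to0. \tag{S.7}$$

### S4. Proof of Theorem 1

*Upper bound.* The loss of $\hat m$ is bounded by a constant, so the complement of the event in Lemma S5 contributes $O(n^{-1/15})$. On that event, put $f=\bar\eta-\eta$. Its Taylor polynomial of degree $s-1$ at $u_+$ is $O(h)$ on $[u_+-h^{1/s},u_+]$. Markov's inequality for polynomials gives $|f^{(j)}(u_+)|\le Ch^{1/s}$ for $j<s$. The same holds at $u_-$. Taylor's theorem applied to $\eta$ now yields

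$$\sup_{x\in\mathcal X}|\hat m(x)-m(x)|\le Ch^{1/s}+\frac L{s!}(1+\varepsilon)^s\omega_n^s .$$

Here $h^{1/s}=o(\omega_n^s)$, and $\varepsilon$ is arbitrary.

*Lower bound.* Let $f_0$ have compact support in $[0,\infty)$, equal $y^s/s!$ on $[0,1]$, and satisfy $\|f_0^{(s)}\|_\infty\le1$. To construct it, integrate $1_{[0,1]}$ $s$ times, and multiply by a smooth cutoff that falls from one to zero on $[T,2T]$. The $s$th derivative on that interval is $O(1/T)$, so a large $T$ suffices.

Put $r=(1-\varepsilon)\omega_n$ and $f(u)=Lr^sf_0\{(u-A+r)/r\}$. Then $\|f^{(s)}\|_\infty\le L$, and the lower derivatives tend to zero uniformly. For large $n$, both links $\eta_\pm$ belong to $\mathcal H_s$ and satisfy (A3). Apply (S.6) and (S.7) at a curve with index $A$. This gives $\mathcal R_n^0(\mathcal H_s)\ge\{1-o(1)\}Lr^s/s!$, and (3.2) follows.

For the second assertion, Lemma 1 shows that, with probability tending to one, one of the $\lceil n^\rho\rceil$ new curves has index at least $A-(1+\varepsilon)\rho^{1-\gamma}\omega_n$. For small $\varepsilon$, the value of $f$ at that index is at least $L\{1-\varepsilon-(1+\varepsilon)\rho^{1-\gamma}\}^s\omega_n^s/s!$. Apply (S.6) conditionally on the new curves, and let $\varepsilon\downarrow0$. ∎

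### S5. Proof of Theorem 2

*Upper bounds in (i) and (ii).* Put $f(u)=\tilde\eta(au)-\eta(u)$. It satisfies (S.4) with $C_2R$ in place of $R$ and with $M=2L/R$. Note that $p^{1/2}\delta\asymp\Delta_n$ and $n^{-1/2}\le\Delta_n\le n^{-1/4}$. Lemma 2 gives

$$\mathrm E\sup_{x\in\mathcal X}|\tilde m(x)-m(x)|\le C\Delta_n+\mathrm E\Big\{1_{\mathcal E}\sup_{|u|\le A}|f(u)|\Big\}. \tag{S.8}$$

Let $\rho=1/(8\gamma)$. For a constant $t>0$, apply (S.5) with

$$r=\kappa(\rho\log n)^{1-\gamma},\qquad k=\lceil t\log n\rceil,\qquad \ell=\min\{A,(3C_2Rk^{\nu-1})^{-1}\}.$$

Then $e^{Q(r)}=n^{\rho+o(1)}$. The ratio $r/\ell$ tends to zero if $\nu<\gamma$, and to $3C_2R\kappa(t/\rho)^{\gamma-1}$ if $\nu=\gamma$.

In case (i), take $t=1$. If $R_0$ is small enough, then for large $n$ we have $r\le\ell$ and $2k(r/\ell)^{1/2}\le\rho\log n$. Hence, on $\mathcal E$,

$$\sup_{|u|\le A}|f(u)|\le n^{3\rho/2+o(1)}(Z+n^{-1})\le p^{1/2}(Z+n^{-1}),$$

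because $p^{1/2}\ge n^{2\rho}$. The right side of (S.8) is therefore $O(\Delta_n)$.

In case (ii), take $t=\min\{1/4,\ \rho(96C_2R\kappa)^{-1/(\gamma-1)}\}$. Then $r/\ell\le1/16$ for large $n$, so the last factor in (S.5) is at most $e^{k/2}$. Since $\delta\le Cn^{-3/8}$, the expectation of $1_{\mathcal E}$ times the expression in braces is at most $n^{\rho/2-3/8+o(1)}+Cn^{-t}\le Cn^{-t}$. Thus (S.8) is at most $n^{-t/3}$ for large $n$. For $R>R_0$, we have $t/3\ge c_1R^{-1/(\gamma-1)}$, where $c_1$ does not depend on $R$.

*Upper bound in (iii).* Work on the event in Lemma S5. The function $f=\bar\eta-\eta$ satisfies (S.4). Choose $\theta$ with $(\gamma-1)/(\nu-1)<\theta<1$, and put $K=\lceil(\log n)^\theta\rceil$. Apply Lemma S3 at $u_\pm$ with $k=\lceil\log(1/h)\rceil$ and $\ell=(3Rk^{\nu-1})^{-1}$. For large $n$,

$$\max_{j\le K+1}|f^{(j)}(u_\pm)|\le h\exp(CK\log\log n)\le e^{-\nu K},$$

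since $K\log\log n=o\{\log(1/h)\}$. Now apply Lemma S4 at both ends with $r=(1+\varepsilon)\omega_n$. The risk of $\hat m$ is at most

$$\exp[-\{1+o(1)\}\Lambda(r)]+Ch+Cn^{-1/15}.$$

The last two terms are negligible. Letting $\varepsilon\downarrow0$ gives the exponent $\Lambda(\omega_n)$, which is the expression in (iii).

*Lower bounds in (ii) and (iii).* Let $W$ be the positive stable variable with $\mathrm Ee^{-tW}=\exp\{-\nu(t/R)^{1/\nu}/c_\nu\}$, and let $F$ be its distribution function. Its characteristic function has modulus $\exp\{-\nu(|t|/R)^{1/\nu}\}$. For $k\ge1$, Fourier inversion and Stirling's formula give

$$\|F^{(k)}\|_\infty\le\frac1\pi\int_0^\infty t^{k-1}e^{-\nu(t/R)^{1/\nu}}dt=\frac\nu\pi R^k\nu^{-\nu k}\Gamma(\nu k)\le CR^k(k!)^\nu .$$

By (S.1), $-\log F(r)\sim\Lambda(r)$ as $r\downarrow0$. Put $r=(1-\varepsilon)\omega_n$ and $f(u)=cF(u-A+r)$. For a small constant $c$, both links $\eta_\pm$ belong to $\mathcal G_{\nu,R}$ and satisfy (A3). Using (S.6) and (S.7), and letting $\varepsilon\downarrow0$, we obtain

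$$\mathcal R_n^0(\mathcal G_{\nu,R})\ge\exp[-\{1+o(1)\}\Lambda(\omega_n)].$$

This completes (iii). When $\nu=\gamma$, $\Lambda(\omega_n)$ is a fixed multiple of $R^{-1/(\gamma-1)}\log n$, which completes (ii).

*Lower bound in (i).* Take the identity link and $\lambda_j=j^{-\alpha_0}$. Let $b_j=\pm(2p)^{-\alpha_1}$ for $p<j\le2p$, let $b_1>0$ give unit norm, and set the other coefficients to zero. The uniform distance on $\mathcal X$ between two of these regression functions is at least $cp^{-\gamma}$ times the Hamming distance between their signs. Changing one sign gives Kullback–Leibler divergence at most $Cnp^{-2\gamma}\le C$. Assouad's lemma yields the lower bound $cp^{1-\gamma}\asymp\Delta_n$. The identity belongs to every $\mathcal G_{\nu,R}$, so both assertions of (i) follow. ∎

### S6. Proof of Theorem 3

Put $q=(\log n)^{(\nu+1)/(\gamma+1)}$, and note that $\log\log n\ll q\ll\log n$.

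*Upper bound.* Run Step 2 with the true slope and $\delta=n^{-1/2}(\log n)^{(\nu+1)/2}$. By (S.3) and the Bernstein bound in Section S2, $f=\tilde\eta-\eta$ satisfies $\mathrm E\|f(U)\|_P^2\le C\delta^2$. Apply (S.5) with $k=\lceil\log n\rceil$, $\ell\asymp k^{1-\nu}$ and $r=q^{1-\gamma}$. Then $Q(r)\asymp q$ and $k(r/\ell)^{1/2}\asymp q$; in particular, $r=o(\ell)$. The risk is therefore at most $n^{-1/2}e^{Cq}$.

*Lower bound.* Define $t$ and $\ell$ by $\nu(t/R)^{1/\nu}=t\ell/2=(\log n)/8$. Let $r=c_3q^{1-\gamma}$, where $c_3$ is a small constant. Then $r=o(\ell)$ and $t(r\ell)^{1/2}\asymp c_3^{1/2}q$. With $\zeta=\sigma n^{-1/2}/4$, put

$$f(u)=\zeta\cos\big(t\sqrt{y(y-\ell)}\big),\qquad y=u-A+r .$$

This function is entire of exponential type $t$. It is bounded by $\zeta$ for real $y\notin[0,\ell]$. For $y\in[0,\ell]$, it equals $\zeta\cosh(t\sqrt{y(\ell-y)})\le\zeta e^{t\ell/2}$.

Bernstein's inequality for entire functions of exponential type states that $\|f^{(k)}\|_\infty\le t^k\|f\|_\infty$. Moreover, $t^k\le R^k(k!)^\nu\exp\{\nu(t/R)^{1/\nu}\}$. Thus $\|f^{(k)}\|_\infty\le\sigma n^{-1/4}R^k(k!)^\nu$ for all $k\ge0$, and both links $\eta_\pm$ are admissible for large $n$.

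At $(\Sigma^*,\beta^*)$, Lemma 1 gives $-\log\mathrm P(U>A-r)\sim(\kappa/c_3)^{1/(\gamma-1)}q$. This exceeds $2t(r\ell)^{1/2}$ for large $n$ if $c_3$ is small. Consequently,

$$\mathrm Ef(U)^2\le\zeta^2\{1+e^{2t(r\ell)^{1/2}}\mathrm P(U>A-r)\}\le2\zeta^2 .$$

The Kullback–Leibler divergence between the two laws of the sample is $2n\,\mathrm Ef(U)^2/\sigma^2\le1/4$. Pinsker's inequality gives $\mathrm{TV}\le1/2$. Finally, $f(A)=\zeta\cosh(t\sqrt{r(\ell-r)})\ge n^{-1/2}e^{cq}$ for large $n$, and (S.6) completes the proof. ∎
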